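# The Observation Complexity of Continuous-time Linear Systems: A Sharp Doubly Logarithmic Law and Online Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample methods for continuous-time linear systems observe the state at a rate at least proportional to a bound $\kappa$ on the norm of the drift. We determine how many observations are actually required. For $d$-dimensional systems with unit stability margin, learning the response at all horizons to a fixed small accuracy takes
$$(\lfloor d/2\rfloor+o(1))\log_2\log\kappa$$
adaptively timed observations. The upper bound uses one trajectory and needs no eigenvalue separation, diagonalizability or controllability. The lower bound matches its leading constant and allows unlimited running time. We then consider online linear quadratic control when the controller sees only $N$ states during a horizon $T$. The minimax regret has order $\min\{T,\sqrt T+T^2/N\}$, with constants independent of $\kappa$, once $T\ge\lceil\log_2\log\kappa\rceil^2$.

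## 1 Introduction

Physical systems often combine very different time scales. Fast relaxations and lightly damped vibrations coexist with slow modes, and an experiment must last long enough to see the slowest of them. If the sampling grid must also resolve the fastest, the number of observations grows with the ratio of the two scales. We call this ratio the *stiffness*.

Zhou, Li and Zhang [1] gave a non-asymptotic analysis of continuous-time linear systems observed at finitely many times. Under a bound $\|A\|\le\kappa$ on the drift, they sample with step $1/(15\kappa)$ and take a matrix logarithm. They obtain estimation error $O(T^{-1/2})$ and show that extra observations cannot improve this rate in the running time $T$. Their method takes $15\kappa T$ observations, and their $O(\sqrt T)$ regret bound has a constant polynomial in $\kappa$. This leaves the converse question open:

> *How few observations suffice to learn and control a continuous-time linear system?*

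We show that the price of stiffness is doubly logarithmic, and we find its exact constant.

A single oscillator with unit damping and frequency $\omega$ shows the mechanism. Suppose $\omega$ is known to within $\Delta$. Two observations at distance $h=1/\Delta$ reveal the phase increment $\omega h$ without aliasing. Brownian noise perturbs this increment by only about $\sqrt h$, so the uncertainty falls from $\Delta$ to $\sqrt\Delta$. Starting from $\kappa$, about $\log_2\log\kappa$ such steps suffice.

A general system has unknown dampings, clustered frequencies and possibly no eigenbasis. Moreover, a single observation cannot determine a transition matrix. We nevertheless carry out almost every step with one observation.

Our contributions are as follows.

1. We learn the response of any stable system from $\lfloor d/2\rfloor\log_2\log\kappa$ observations, plus lower-order terms and a statistical term independent of $\kappa$ (Theorem 1).
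2. We prove a lower bound with the same leading constant for all adaptive algorithms (Theorem 3). For the same task, uniform grids need $\Omega(\kappa)$ observations and arbitrary predetermined times need $\Omega(\log\kappa)$.
3. We determine the minimax regret of online control in both the horizon and the number of observations, with no stiffness in the constants (Theorem 4).

## 2 Related Works

**System Identification.** Single-trajectory bounds in discrete time were developed in [2]. In continuous time, the guarantees in [3, 4] use continuous records or fine grids. The closest work is [1], whose observation count is linear in $\kappa$. Aliasing under uniform sampling is classical [5, 6], as is its removal by irregular sampling [7]. These results concern identifiability and do not give an optimal observation count. Measurement selection in continuous-time reinforcement learning is studied in [8, 9], with bounds expressed through complexity measures of the model class.

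**Frequency Estimation.** Refining a frequency through increasing lags is the idea behind phase estimation [10]. Chen, Kane, Price and Song [11] interpolate Fourier-sparse signals without a frequency gap, using a number of samples logarithmic in the bandwidth. We follow their plan of locating clusters and then approximating by exponential polynomials. Doubly logarithmic bounds also occur in adaptive sparse recovery [12], where each measurement improves the signal-to-noise ratio of the next. Those works allow direct queries to a fixed signal. Here the signal is random, its modes have unknown lifetimes, and we seek the exact constant.

**Regret Analysis of Online Control.** In discrete time the optimal regret has order $\sqrt T$ [13, 14]. Continuous-time bounds of order $\sqrt T\log T$ and $\sqrt T$ appear in [15] and [1]. Both use feedback that reads the state at every instant. For known systems, the cost of periodic sampling is studied in [16]. We count the observations used for feedback as well as those used for learning.

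## 3 Problem Setups and Notations

### 3.1 Linear Dynamical Systems

The state $X_t\in\mathbb R^d$ and input $U_t\in\mathbb R^p$ satisfy
$$dX_t=AX_t\,dt+BU_t\,dt+dW_t,\qquad X_0=0,$$
where $W$ is a standard Brownian motion.

**Assumption 1.** Every eigenvalue of $A$ has real part at most $-1$. Moreover, $\|A\|\le\kappa$ and $\|B\|\le\kappa_B$, for known $\kappa\ge100$ and $\kappa_B$.

The margin $1$ fixes the unit of time, so $\kappa$ bounds the stiffness. We write
$$\Phi_t=e^{tA},\qquad G_t=e^{tA}B,\qquad \Sigma=\int_0^\infty\Phi_t\Phi_t^\top dt,\qquad \Lambda=\lceil\log_2\log\kappa\rceil .$$
Thus $\Sigma$ is the stationary covariance under zero input.

A *learner* observes the state exactly at finitely many times. At time zero and after each observation, it chooses the next observation time and the input until then. Its choices depend only on past observations and private randomness.

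### 3.2 Continuous-time LQR Problems

For a known $Q\succ0$, the cost is
$$J_T=\mathbb E\int_0^T\big(X_t^\top QX_t+|U_t|^2\big)\,dt .$$
A general positive definite input weight reduces to this case by a change of variables. Let $P$ be the stabilizing solution of $A^\top P+PA-PBB^\top P+Q=0$, and put $K=-B^\top P$. As in [1], the regret is $R_T=J_T-J_T^*$, where $J_T^*$ is the cost of the continuous feedback $U_t=KX_t$.

**Other Notations.** The eigenvalues of $A$ are $\lambda_j=-\beta_j+\mathrm i\omega_j$, with *dampings* $1\le\beta_1\le\dots\le\beta_d$ and *frequencies* $\omega_j$. Matrix norms are spectral norms, and $\|\cdot\|_q$ is the $L^q(0,\infty)$ norm. Unless stated otherwise, $c$ and $C$ are positive universal constants.

## 4 The Proposed System Identification Method

### 4.1 System Identification and Finite Observation

**Definition 1.** An identification algorithm is a learner whose input has energy $\int|U_t|^2dt\le1$ between consecutive observations. It outputs functions $\hat\Phi,\hat G$ and incurs the loss
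$$\mathcal L=\sup_{t\ge0}\big\|\Sigma^{-1/2}(\hat\Phi_t-\Phi_t)\Sigma^{1/2}\big\|+\big\|\Sigma^{-1/2}(\hat G-G)\big\|_2 .$$

Start from a stationary state and apply any deterministic input of unit energy. If $\mathcal L\le\epsilon$, then at every horizon the estimates predict the conditional mean of every linear functional with root mean square error at most $\epsilon$ stationary standard deviations.

This loss differs from the loss $\|\hat A-A\|$ of [1]. Constant accuracy in that norm requires $\Omega(\kappa^2)$ observations (Remark 1), because it demands tiny relative errors in the fast modes. Section 5 shows that $\mathcal L$ suffices for optimal regret.

### 4.2 Algorithm Design

We use two operations on a single trajectory. A *restart* waits with zero input until the state is nearly stationary and independent of the past. A *full measurement at lag $h$* collects enough pairs of states at distance $h$, separated by restarts, to estimate their joint covariance within a factor of two.

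**Algorithm 1** (specified fully in Appendix A).

- **Stage I: dampings.** Use $O(d\log 2d)$ full measurements to estimate every $\beta_k$ within a factor $O(d^2)$.
- **Stage II: frequencies.** For each even $k$, locate the frequencies of all modes with damping at most $\beta_k$. This takes about $\Lambda$ refinement steps, grouped into blocks of about $\sqrt\Lambda$. Try each block with one observation per step and test the result. If the test fails, repeat the block with full measurements.
- **Stage III: responses.** Compute $\mathrm{poly}(d)$ lags and input signals from the approximate eigenvalues. Measure the response to each one $n$ times and fit exponential polynomials.

**Theorem 1 (Upper bound).** Let $\epsilon,\delta\in(0,1/2)$. Under Assumption 1, Algorithm 1 achieves $\mathcal L\le\epsilon$ with probability at least $1-\delta$. Its observation count and running time satisfy
$$N\le\lfloor d/2\rfloor\Lambda+\mathrm{poly}(d,p)\Big(\sqrt\Lambda\log^2\frac\Lambda\delta+\frac{\log(1/\delta)}{\epsilon^2}\Big),$$
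$$T\le\mathrm{poly}\big(d,p,\log(2+\kappa_B)\big)\Big(\sqrt\Lambda\log^3\frac\Lambda\delta+\frac{\log(1/\delta)}{\epsilon^2}\Big).$$

The proof is in Appendices A.1–A.5. All dependence on $\kappa$ comes from the following coarse localization of the spectrum.

**Lemma 2.** With probability at least $1-\delta/2$, Stages I and II return a set $\Omega\subset\{\Re\lambda\le-1\}$ containing the spectrum of $A$, together with $\mathrm{poly}(d)$ *centers* in $\Omega$. Every $\lambda\in\Omega$ has a center $\zeta$ with $|\lambda-\zeta|\le|\Re\zeta|/2$. These stages use at most $\lfloor d/2\rfloor\Lambda+\mathrm{poly}(d)\sqrt\Lambda\log^2(\Lambda/\delta)$ observations.

The proof treats modes as approximate eigenvectors of the time shift of the stationary process. This shift is unitary however non-normal $A$ is, so no eigenvector condition number appears. A block is likely to pass its test unless a damping or a frequency difference lies near the scales that it covers. There are at most $d^2$ such numbers, so only $O(d^2)$ blocks are repeated for each $k$.

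### 4.3 Lower Bound

**Theorem 3 (Lower bound).** Fix $d\ge2$ and a known $B$ with $\|B\|\le1$. Consider any identification algorithm, with unlimited running time, that uses at most
$$\lfloor d/2\rfloor\big(\Lambda-\log_2(4d\Lambda^2)\big)$$
observations. For some normal matrix $A$ satisfying Assumption 1, it has $\mathbb P(\mathcal L\le1/6)=o(1)$ as $\kappa\to\infty$, uniformly over algorithms.

Let $N^*(\kappa)$ be the least number of observations that guarantees $\mathcal L\le\epsilon$ with probability $1-\delta$. For fixed $d\ge2$, $p$, $\kappa_B$, $\epsilon\le1/6$ and $\delta<1/2$, the two theorems give
$$\lim_{\kappa\to\infty}\frac{N^*(\kappa)}{\log_2\log\kappa}=\lfloor d/2\rfloor .$$

The proof is in Appendix A.6. For an oscillator with unit damping, a gap $h<1$ reveals about $\frac12\log_2(1/h)$ bits of the frequency, and none of its digits below the scale $h^{-1/2}$. Those digits must come from longer gaps. Each additional gap can therefore at most double the number of recoverable digits. Oscillators with widely separated dampings cannot share gaps.

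**Remark 1.** Appendix A.6 also gives the following bounds, for $B=0$ and success probability $2/3$.

- (a) At accuracy $1/6$, a uniform grid needs $\Omega(\kappa)$ observations.
- (b) At accuracy $1/6$, any times chosen before seeing the data need $\Omega(\log\kappa)$ observations.
- (c) Every algorithm needs $\Omega(\epsilon^{-2})$ observations to achieve $\mathcal L\le\epsilon$ for small $\epsilon$, and $\Omega(\kappa^2)$ to achieve $\|\hat A-A\|<1/2$.

## 5 An Online Control Algorithm with Regret Independent of Stiffness

**Assumption 2.** Assumption 1 holds with $\kappa_B=M$, and $\|\Sigma\|,\|Q\|\le M$, for a known $M\ge1$.

The optimal gain is a function of $(\Phi,G)$, given in (8) below. Let $\hat K$ be the same function of the estimates, and let $C_0=\mathrm{poly}(d,p,M)$ be sufficiently large.

**Algorithm 2.** If $T\le C_0$ or $N\le C_0T$, apply zero input. Otherwise:

1. Run Algorithm 1 with $n=\lceil\sqrt T\rceil$ and $\delta=T^{-4}$, and compute $\hat K$.
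2. Observe every $h=2T/N$ time units. Apply $U_t=\hat K\hat\Phi_{t-\underline t}X_{\underline t}$, where $\underline t$ is the latest observation time.
3. If the input energy spent in step 2 reaches $T^2$, apply zero input from then on.

**Theorem 4.** Under Assumption 2, for $T\ge\Lambda^2$ and $N\ge1$, Algorithm 2 uses at most $N$ observations and satisfies
$$R_T\le\mathrm{poly}(d,p,M)\,\min\{T,\ \sqrt T+T^2/N\}.$$
Conversely, let $d=p=Q=1$ and $A=-1$, and let $T$ exceed a universal constant. Every learner with at most $N$ observations has $R_T\ge c\min\{T,\sqrt T+T^2/N\}$ for some $|B|\le1$.

Thus order $T^{3/2}$ observations are necessary and sufficient for $O(\sqrt T)$ regret when feedback is counted. If continuous feedback is free, as in [1], the same proof with $U_t=\hat KX_t$ gives regret $\mathrm{poly}(d,p,M)\sqrt T$ from $\mathrm{poly}(d,p,M)\sqrt T$ recorded observations.

**Proof Sketch of Theorem 4.** The gain is Lipschitz in the loss $\mathcal L$, with a constant independent of $\kappa$. Exploration costs $O(\sqrt T)$ and makes $\mathcal L^2$ of order $T^{-1/2}$. Afterwards the predictor $\hat\Phi$ follows the fast oscillations between observations, and the regret per unit time is $O(\mathcal L^2+h)$. Appendix B contains the proof.

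## 6 Conclusions, Limitations and Future Directions

Each possible oscillatory pair costs $\log_2\log\kappa$ observations to leading order. Once the horizon exceeds $\Lambda^2$, stiffness does not affect the order of the minimax regret.

The results assume a stable system, exact state observations, freely chosen times and inputs that may vary rapidly. Sensor noise or clock jitter would limit the square-root refinement. We count observations and do not bound computation. The algorithm uses maximum-volume bases and nonlinear fits, and its polynomial factors are not optimized. An efficient implementation and the optimal dimension dependence of the $\epsilon^{-2}$ term remain open.

## A Analysis of System Identification

### A.1 Matrix Exponentials and Restarts

**Lemma 5.** Let $(S_t)$ be a contraction semigroup on a complex normed space of dimension $k$. If its generator has spectrum in $\{\Re\lambda\le-\beta\}$ with $\beta>0$, then $\|S_t\|\le e^{2k-\beta t/2}$.

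*Proof.* Rescale so that $\beta=1$. The eigenvalues $\mu_i$ of $S_1$ have modulus at most $e^{-1}$. Newton interpolation and the Cayley–Hamilton theorem give
$$(z-S_1)^{-1}=\sum_{j=1}^k\frac{\prod_{i<j}(S_1-\mu_i)}{\prod_{i\le j}(z-\mu_i)}.$$
On $|z|=e^{-1/2}$ we have $|z-\mu_i|\ge0.238$ and $\|S_1-\mu_i\|\le1.368$, so the sum has norm at most $6^k$. Cauchy's formula gives $\|S_m\|\le6^ke^{-(m+1)/2}$ for integers $m\ge0$. Take $m=\lfloor t\rfloor$. ∎

Define the whitened quantities
$$\xi_t=\Sigma^{-1/2}X_t,\qquad F_t=\Sigma^{-1/2}\Phi_t\Sigma^{1/2},\qquad \bar G_t=\Sigma^{-1/2}G_t .$$
Under zero input, $\xi_{s+t}$ given $\xi_s$ has law $\mathcal N(F_t\xi_s,I-F_tF_t^\top)$. In particular $F_t$ is a contraction, and
$$\|F_t\|\le\min\{1,e^{2d-t/2}\},\qquad\int_0^\infty\bar G_t\bar G_t^\top dt\preceq\kappa_B^2I,\qquad\bar G_{t+s}=F_t\bar G_s.\tag{1}$$

**Restarts.** By Pinsker's inequality, waiting for time $w_0$ from $\xi$ gives a law within total variation $C(|\xi|+\sqrt d)\|F_{w_0}\|$ of $\mathcal N(0,I)$. We analyze the *ideal experiment*, in which each restart returns an independent stationary state.

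The times and inputs between two restarts will always be chosen before the first of them. In the ideal experiment, this gives $\mathbb E|\xi|\le\sqrt d+2\kappa_B$ whenever a restart begins. (The only nonzero inputs are those in A.5.) With at most $n_r$ restarts, the choice
$$w_0=C\big(d+\log(n_r(2+\kappa_B)/\delta)\big)$$
therefore couples the real and ideal observations except with probability $\delta/4$.

**Full measurements.** Call a full measurement *accurate* if the empirical second-moment matrix of the pairs lies between $1/2$ and $2$ times their covariance, in the semidefinite order. For independent Gaussian pairs, $C(d+\log(1/\delta'))$ samples give accuracy with probability $1-\delta'$ [17, §4.7].

The algorithm has a budget of $n_1$ full measurements, fixed in A.4, and outputs zero if it would exceed it. Taking $\delta'=\delta/(8n_1)$ makes all full measurements accurate except with probability $\delta/8$.

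We also use two elementary bounds. If $h$ is uniform on $[h_0,2h_0]$ and $|x|\ge1/h_0$, and if $Y$ has centered jointly Gaussian real and imaginary parts, then
$$\mathbb P(|e^{\mathrm ihx}-1|\le\sigma)\le C\sigma,\qquad\mathbb P(|Y|\le\sigma)\le\frac{2\sigma}{(\mathbb E|Y|^2)^{1/2}}.\tag{2}$$

### A.2 Stage I: Dampings

Let $g_1(h)\le\dots\le g_d(h)$ be the eigenvalues of $I-F_hF_h^\top$, equivalently of $I-F_h^\top F_h$. They are nondecreasing in $h$. For a stationary pair they are the generalized eigenvalues of $\mathrm{Cov}(X_h\mid X_0)$ relative to $\mathrm{Cov}(X_h)$. Schur complements are monotone and homogeneous, so an accurate measurement gives estimates $\hat g_k(h)\in[g_k(h)/4,\,4g_k(h)]$.

**Lemma 6.** We always have $g_k(h)\le2d\beta_kh$, and $g_d(1/\kappa)\ge\beta_d/(2\kappa)$. For each $k<d$, some power of two $h\in[1/\beta_{k+1},Cd^2/\beta_{k+1}]$ satisfies $g_k(h)\ge c\beta_kh/d$.

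*Proof.* By Weyl's inequality, the product of the $k$ largest singular values of $F_h$ is at least the product of its $k$ largest eigenvalue moduli. Hence
$$1-g_k\ge\prod_{i\le k}(1-g_i)\ge e^{-2k\beta_kh},$$
which gives the first claim. Testing on an eigenvector for $\lambda_d$ gives $g_d(h)\ge1-e^{-2\beta_dh}$, and hence the second.

For the third, monotonicity lets us round $h$ up to a power of two at the end. Put $\tau=(4d+8)/\beta_{k+1}$.

*Case 1: $\beta_k\tau\ge1/100$.* Take $h=(4d+8)/\beta_k$. Apply Lemma 5 on an invariant subspace with eigenvalues $\lambda_k,\dots,\lambda_d$. On this subspace, of dimension $d-k+1$, the norm of $F_h$ is at most $e^{-4}$. Thus $g_k(h)\ge1/2$.

*Case 2: $\beta_k\tau<1/100$.* Take $h=2\tau$, and put $g=g_k(2\tau)$ and $\gamma=1-e^{-2\beta_k\tau}\in[\beta_k\tau,1/50]$. It suffices to prove $g\ge\gamma/3$, so assume $g\le\gamma$.

Define the seminorm $[y]=(|y|^2-|F_\tau y|^2)^{1/2}\le|y|$ on $\mathbb C^d$. There is a $k$-dimensional subspace $E$ on which
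$$[y]^2+[F_\tau y]^2\le g|y|^2 .$$
Let $E'$ be the invariant subspace for $\lambda_{k+1},\dots,\lambda_d$, and let $u$ be a unit eigenvector for $\lambda_k$. Lemma 5 gives $|F_\tau f|\le|f|/50$ on $E'$, so $E\cap E'=\{0\}$. Counting dimensions, $E$ contains some $y=u+f$ with $f\in E'$.

Since $[u]=\sqrt\gamma$,
$$0.99|f|\le[f]\le[y]+[u]\le\sqrt\gamma\,(2+|f|).$$
Therefore $|f|\le3\sqrt\gamma\le1/2$. It follows that
$$\tfrac32\sqrt g\ge[F_\tau y]\ge e^{-\beta_k\tau}\sqrt\gamma-|f|/50\ge0.93\sqrt\gamma,$$
and so $g\ge\gamma/3$. ∎

Stage I sets, for $k=d,d-1,\dots,1$,
$$b_k=\max\Big\{1,\ \max_h\frac{\hat g_k(h)}{8dh}\Big\}.$$
For $k=d$ it uses only $h=1/\kappa$. For $k<d$ it uses all powers of two in $[c/(d^2b_{k+1}),\,Cd^2/b_{k+1}]$. Lemma 6 and downward induction give
$$b_k\le\beta_k\le C_1d^2b_k\tag{3}$$
with a universal $C_1\ge1$. This takes $O(d\log2d)$ full measurements, all at lags at most $Cd^2$.

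### A.3 Probes and Safe Steps

In A.3 and A.4, $X$ denotes the stationary process with zero input. Norms and inner products of random variables are those of complex $L^2$. Let $\mathsf S_t$ be the unitary time shift, and let $V=\{a^\top X_0:a\in\mathbb C^d\}$.

A left eigenvector of $A$ for $\lambda_j$ gives a unit vector $v_j\in V$ with $\langle\mathsf S_tv_j,v_j\rangle=e^{\lambda_jt}$ for $t\ge0$. Thus
$$\|(\mathsf S_t-e^{\mathrm i\omega_jt})v_j\|^2\le2\beta_jt .$$
Since $\langle\mathsf S_tu,\mathsf S_tv_j\rangle=\langle u,v_j\rangle$, for every $u\in V$ and $|z|=1$ we obtain
$$|z-e^{\mathrm i\omega_jt}|\,|\langle u,v_j\rangle|\le\|(\mathsf S_t-z)u\|+\|u\|\sqrt{2\beta_jt}.\tag{4}$$

Let $\mu_u$ be the spectral measure of $u$, so that $\langle\mathsf S_tu,u\rangle=\int e^{\mathrm it\theta}d\mu_u(\theta)$. Summing this quantity over an orthonormal basis of $V$ gives $\operatorname{tr}e^{tA}=\sum_je^{\lambda_jt}$ for $t\ge0$. Any unit vector belongs to such a basis, so
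$$\mu_u\le\|u\|^2\sum_j\nu_j,\tag{5}$$
where $\nu_j$ is the Cauchy distribution with center $\omega_j$ and scale $\beta_j$.

**Lemma 7 (Probes).** Given $b>0$ and an accurate measurement at lag $h$, one can construct at most $d$ *probes* $(u,z)$, with $u\in V$ and $|z|=1$, such that
$$\tfrac12\le\|u\|^2\le2,\qquad\|(\mathsf S_h-z)u\|\le4\sqrt{bh}.$$
For each $j$ with $\beta_j\le b$, some probe has $|\langle u,v_j\rangle|\ge1/(2d)$.

*Proof.* Let $\|\cdot\|_*$ be the empirical norm on $V+\mathsf S_hV$. The compact set
$$\mathcal K=\Big\{u\in V:\ \|u\|_*=1,\ \min_{|z|=1}\|(\mathsf S_h-z)u\|_*^2\le8bh\Big\}$$
is determined by the data. It contains $v_j/\|v_j\|_*$ whenever $\beta_j\le b$.

Choose from $\mathcal K$ a basis of its span with maximal volume (a barycentric spanner [18]), and pair each basis vector with a minimizing $z$. Accuracy gives the two norm bounds. By Cramer's rule, every element of $\mathcal K$ has coefficients of modulus at most one in this basis. Hence $1=\langle v_j,v_j\rangle\le\sqrt2\sum_u|\langle u,v_j\rangle|$. ∎

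A *$(\Delta,b)$-list* is a set $\mathcal W$ of at most $d$ reals such that every $\omega_j$ with $\beta_j\le b$ is within $\Delta$ of $\mathcal W$.

**Lemma 8 (Safe step).** One accurate measurement, at a lag at most $1/\Delta$, turns a $(\Delta,b)$-list into a $(C_2d^2\sqrt{b\Delta},\,b)$-list.

*Proof.* Put $h_0=c/(d^2\Delta)$ with $c$ small. By (2) and a union bound, we can choose $h\in[h_0,2h_0]$ such that
$$|e^{\mathrm ihx}-1|>6h_0\Delta\quad\text{for all }x\in\mathcal W-\mathcal W\text{ with }|x|\ge1/h_0 .$$
Measure at this lag and form the probes. Let $\rho=12d\sqrt{bh}$, so that $\pi\rho/h\le C_2d^2\sqrt{b\Delta}$. If $\pi\rho/h>\Delta$, keep the old list. Otherwise associate with each probe the set
$$I_z=\{\omega:\ \mathrm{dist}(\omega,\mathcal W)\le\Delta,\ |e^{\mathrm ih\omega}-z|\le\rho\}.$$
By (4) and Lemma 7, these sets cover all $\omega_j$ with $\beta_j\le b$.

If $\omega,\omega'\in I_z$, then $h(\omega-\omega')$ is within $\pi\rho$ of $2\pi m$ for some integer $m$. Some $x\in\mathcal W-\mathcal W$ therefore satisfies $|hx-2\pi m|\le3h\Delta\le6h_0\Delta\le1$. The choice of $h$ forces $|hx|<2$, so $m=0$. Thus $I_z$ has diameter at most $\pi\rho/h$. Output one point from each nonempty $I_z$. ∎

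### A.4 Stage II and Proof of Lemma 2

Fix an even $k$, and measure lags in units of $1/(C_1d^2b_k)$. In these units $\beta_k\le1$ and $|\omega_j|\le\kappa$ for all $j$. Put
$$\eta=\frac1{100\Lambda},\qquad\Delta_0=\kappa,\qquad\Delta_{s+1}=\Delta_s^{1/2+6\eta},\qquad b_*=\frac{Cd^4\Lambda^2}{\delta},$$
with $C$ large. Let $S$ be the last index with $\Delta_S^\eta\ge b_*$, or $0$ if there is none. Since $-\log_2(1/2+6\eta)\ge1-18\eta$ and $\log\Delta_S\ge1$, we have $S\le\Lambda/(1-18\eta)<\Lambda+1$. Thus $S\le\Lambda$.

Starting from $\{0\}$, we maintain a $(\Delta_s,\Delta_s^\eta)$-list. For $s<S$, a safe step advances $s$ by one. To save observations, divide the $S$ steps into blocks of $r=\lceil\sqrt\Lambda\rceil$ steps, the last possibly shorter.

For the block from $s$ to $s'$, write $\Delta=\Delta_s$, $\Delta'=\Delta_{s'}$ and $b=(\Delta')^\eta$. Note that $b\ge b_*$ and $\Delta'\ge b^{100}$. The block runs as follows.

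1. **Probe.** Make a full measurement at a lag $h$ uniform on $[\Delta^{-4},2\Delta^{-4}]$. Form the probes at level $b$.
2. **Track.** Restart, and take $s'-s+1$ observations with successive gaps $t_i=1/\Delta_i$, for $s\le i<s'$. For each probe and each initial guess $\omega$ in the current list, update
$$\omega\leftarrow\omega+t_i^{-1}\arg\big(e^{-\mathrm i\omega t_i}y'/y\big)$$
at every gap. Here $y,y'$ are the values of the probe's linear functional at the two ends of the gap. This gives at most $d$ *candidates* per probe.
3. **Test.** Restart, and observe one pair at a lag $t$ uniform on $[1/\Delta',2/\Delta']$. A candidate $\omega$ passes if its probe satisfies $|y'-e^{\mathrm i\omega t}y|\le b^{-2}$.

If every probe has a passing candidate, accept the block and output one such candidate per probe. Otherwise perform $s'-s$ safe steps from the old list.

Call the block *clean* if no $\beta_j$ and no $|\omega_i-\omega_j|$ lies in $(b,\Delta^4)$.

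**Lemma 9.** Suppose the incoming list is valid. Apart from an inaccurate measurement and an event of probability $Cd^3\Lambda/b$, an accepted block outputs a $(\Delta',b)$-list, and a clean block is accepted.

*Proof. Accepted lists are valid.* Fix $j$ with $\beta_j\le b$ and a probe with $|\langle u,v_j\rangle|\ge1/(2d)$. Consider a candidate $\omega$ of this probe with $|\omega-\omega_j|>\Delta'$. By (2), the test lag satisfies $|e^{\mathrm i\omega t}-e^{\mathrm i\omega_jt}|\ge1/b$ except with probability $C/b$. Then (4) gives
$$\|(\mathsf S_t-e^{\mathrm i\omega t})u\|\ge\frac1{2db}-\sqrt{\frac{8b}{\Delta'}}\ge\frac1{4db}.$$
By (2) again, the candidate passes with probability at most $8d/b$. Take a union bound over $j$ and the candidates.

*In a clean block, each probe has one frequency.* Every mode is either slow, with $\beta_j\le b$, or fast, with $\beta_jh\ge1$. Put $\sigma=1/\Delta$. Except with probability $Cd^2\sigma$, all pairs with $|\omega_i-\omega_j|>b$ satisfy $|e^{\mathrm ih\omega_i}-e^{\mathrm ih\omega_j}|>4\sigma$.

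Fix a probe $(u,z)$, and let $O=\{\theta:|e^{\mathrm ih\theta}-z|\le\sigma\}$. We have three bounds.

- Chebyshev's inequality gives $\mu_u(O^c)\le16bh/\sigma^2\le C\sigma$.
- For a fast mode, the image of $\nu_j$ under $\theta\mapsto e^{\mathrm ih\theta}$ is a Poisson kernel with radius at most $e^{-1}$. Its density is bounded, so $\nu_j(O)\le C\sigma$.
- For a slow mode with $|e^{\mathrm ih\omega_j}-z|>2\sigma$, Chebyshev's inequality gives $\nu_j(O)\le2bh/\sigma^2\le C\sigma$.

Let $I$ index the remaining slow modes. It is nonempty, by (5) and $\|u\|^2\ge1/2$. Its frequencies are pairwise within $b$, because their phases are pairwise within $4\sigma$. Call one of them $\omega_u$. For $t\ge1/\Delta$, (5) yields
$$\|(\mathsf S_t-e^{\mathrm i\omega_ut})u\|^2\le Cd\sigma+4\sum_{j\in I}\big|1-e^{(\lambda_j-\mathrm i\omega_u)t}\big|\le Cdbt.\tag{6}$$

*Tracking finds this frequency.* By (6), Markov's inequality and (2), except with probability $Cd^2\Lambda/b$, all probes and gaps satisfy
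$$|y'-e^{\mathrm i\omega_ut_i}y|\le b^{3/2}\sqrt{t_i},\qquad|y|\ge1/b .$$
The phase of $y'/y$ then differs from $\omega_ut_i$, modulo $2\pi$, by at most $2b^{5/2}\sqrt{t_i}\le1$. If the current guess is within $\Delta_i$ of $\omega_u$, the principal argument does not wrap. The new error is at most
$$2b^{5/2}\sqrt{\Delta_i}\le\Delta_{i+1}/b^3 .$$
Since $\omega_u$ belongs to a slow mode, some initial guess is within $\Delta$ of it. By induction, some candidate $\omega$ is within $\Delta'/b^3$ of $\omega_u$. At the test lag, (6) gives $\|(\mathsf S_t-e^{\mathrm i\omega t})u\|\le Cb^{-3}$. This candidate passes except with probability $Cb^{-2}$. A union bound over the probes finishes the proof. ∎

After the last block, $\log\Delta_S\le2\eta^{-1}\log b_*$. We continue with safe steps at level $b=1$. Each replaces $\Delta/(C_2^2d^4)$ by its square root. After $O(\log\Lambda+\log\log b_*)$ steps we have a $(2C_2^2d^4,1)$-list. Let $\mathcal W_k$ be this list in the original units.

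**Counting observations.** Suppose one number makes both an earlier block $(s_1,s_1')$ and a later block $(s_2,s_2')$ unclean. Then $\Delta_{s_1'}^\eta<\Delta_{s_2}^4$, so $s_2-s_1'=O(\log\Lambda)$. Each damping or frequency difference thus affects $O(1)$ blocks, and $O(d^2)$ blocks are repeated for each $k$. A budget of
$$n_1=Cd^3\big(\sqrt\Lambda+\log\log b_*\big)$$
full measurements therefore suffices for both stages. Tracking and testing use at most $\Lambda+3r$ observations for each of the $\lfloor d/2\rfloor$ even indices. This gives the count in Lemma 2.

By the choice of $b_*$, the exceptional events of Lemma 9 have total probability at most $\delta/8$. So the ideal experiment fails with probability at most $\delta/4$, and the real one with probability at most $\delta/2$.

**Constructing $\Omega$.** A nonreal eigenvalue has the same damping as its conjugate, so that damping equals $\beta_k$ for some even $k$. Set $\mathcal W_k=\emptyset$ for odd $k$. By (3), the spectrum lies in the union $\Omega$ of the rectangles
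$$\{-\beta+\mathrm i\omega:\ b_k\le\beta\le C_1d^2b_k,\ |\omega-x|\le Cd^6b_k\},\qquad k\le d,\quad x\in\mathcal W_k\cup\{0\}.$$
A grid of mesh at most $b_k/2$ in each rectangle supplies the centers. This proves Lemma 2. ∎

### A.5 Stage III and Proof of Theorem 1

Let $\mathcal E_k$ be the set of real functions on $[0,\infty)$ annihilated by $\prod_{j\le k}(\partial_t-\lambda_j')$ for some $\lambda_1',\dots,\lambda_k'\in\Omega$. In any real coordinates, the entries of $\Phi$ and $G$ belong to $\mathcal E_d$. Differences of elements of $\mathcal E_d$ belong to $\mathcal E_{2d}$.

Applying Lemma 5 to the left shift on the kernel of such a differential operator gives
$$\|f(t+\cdot)\|_q\le\min\{1,e^{4d-t/2}\}\,\|f\|_q,\qquad f\in\mathcal E_{2d},\quad q\in\{2,\infty\}.\tag{7}$$
Set $w=8d+4+2\log(1+\kappa_B)$.

**Lemma 10.** The centers determine $D\le\mathrm{poly}(d)$ lags $t_i\in[0,w]$ and orthonormal functions $\phi_i\in L^2[0,w]$ such that every $f\in\mathcal E_{2d}$ satisfies
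$$\|f\|_\infty\le2D\max_i|f(t_i)|,\qquad\|f\|_2\le2D\max_i\Big|\int_0^wf\phi_i\Big|.$$

*Proof.* Let $\zeta_j$ be a center for the exponent $\lambda_j'$ of $f$, and put $r_j(t)=(\lambda_j'-\zeta_j)e^{\zeta_jt}$. Then $\|r_j\|_1\le1/2$. For an integer $\ell$, and with $\delta_0$ the unit mass at zero, define
$$\tilde f=f*(\delta_0-r_1^{*\ell})*\dots*(\delta_0-r_{2d}^{*\ell}).$$
The Laplace transform of the $j$th factor is
$$\frac{(s-\zeta_j)^\ell-(\lambda_j'-\zeta_j)^\ell}{(s-\zeta_j)^\ell},$$
whose numerator is divisible by $s-\lambda_j'$. So the transform of $\tilde f$ has poles only at centers, each of order at most $2d\ell$. With $m$ centers, $\Re\tilde f$ lies in a known real space $\mathcal V$ of dimension $D\le4dm\ell$. Young's inequality gives
$$\|f-\Re\tilde f\|_q\le\big((1+2^{-\ell})^{2d}-1\big)\|f\|_q\le\frac{\|f\|_q}{4D}$$
for a suitable $\ell=O(\log2d)$.

Choose $t_1,\dots,t_D\in[0,w]$ to maximize the absolute determinant of the evaluation matrix of a basis of $\mathcal V$. By Cramer's rule, $\sup_{[0,w]}|v|\le D\max_i|v(t_i)|$ for $v\in\mathcal V$. By (7), $|f|$ attains its supremum on $[0,w]$. Hence
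$$\|f\|_\infty\le D\max_i|f(t_i)|+\tfrac{D+1}{4D}\|f\|_\infty,$$
which gives the first claim.

Let $(\phi_i)$ be an orthonormal basis of $\mathcal V$ restricted to $[0,w]$. The tail of $f$ beyond $w$ and the approximation error each have $L^2$ norm at most $\|f\|_2/4$. The projection of $f$ on the span of the $\phi_i$ thus has norm at least $\|f\|_2/2$, which gives the second claim. ∎

Stage III has three steps.

1. Put $t_0=0$. For each $0\le i\le D$, restart, reset the clock, and compute $\hat R_i=n^{-1}\sum_{l=1}^nX_{lw+t_i}X_{lw}^\top$ under zero input. Set $\hat\Sigma=\hat R_0$, and estimate $\Phi_{t_i}$ by $\hat R_i\hat\Sigma^{-1}$.
2. For each $1\le i\le D$ and each coordinate vector $e_a\in\mathbb R^p$, restart and reset the clock. On $[(l-1)w,lw)$ apply $U_t=\varsigma_l\phi_i(lw-t)e_a$, with independent random signs $\varsigma_l$. Estimate $\int\phi_iGe_a$ by $n^{-1}\sum_{l=1}^n\varsigma_lX_{lw}$.
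3. Fit each entry of $\hat\Sigma^{-1/2}\Phi\hat\Sigma^{1/2}$ and of $\hat\Sigma^{-1/2}G$ by an element of $\mathcal E_d$. Choose it to minimize, to within $1/n$, the largest discrepancy from the $D$ estimated values. Transform back to obtain $\hat\Phi$ and $\hat G$.

**Lemma 11.** There is $C_3=\mathrm{poly}(d,p)$ with the following property. In the ideal experiment, condition on the success of Stages I and II, and let $1\le x\le n/C_3^2$. With probability at least $1-e^{-x}$,
$$\Sigma/2\preceq\hat\Sigma\preceq2\Sigma\qquad\text{and}\qquad\mathcal L\le C_3\sqrt{x/n}.$$

*Proof.* By (1), $\|F_w\|\le e^{-4}/(1+\kappa_B)$. In step 1, the Gaussian vector $(\xi_{lw},\xi_{lw+t_i})_{l\le n}$ therefore has covariance of norm at most $4$. Each entry of $\Sigma^{-1/2}\hat R_i\Sigma^{-1/2}$ is a quadratic form in this vector, with spectral norm at most $1/n$ and Frobenius norm at most $n^{-1/2}$. Its mean is the corresponding entry of $F_{t_i}$. By the Hanson–Wright inequality [17, Theorem 6.2.1], it deviates by more than $C\sqrt{x/n}$ with probability at most $2e^{-x}$, for $x\le n$.

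In step 2, let $y=\int\phi_i\bar Ge_a$, so $|y|\le\kappa_B$. The whitened estimate equals
$$y+\frac1n\sum_l\varsigma_l\xi^0_{lw}+\frac1n\sum_l\varsigma_l\sum_{l'<l}\varsigma_{l'}F_w^{\,l-l'}y,$$
where $\xi^0$ is the stationary trajectory with zero input. Given the signs, the second term is centered Gaussian with covariance at most $2I/n$. The third is an average of martingale differences bounded by one. Gaussian tails and Azuma's inequality give the same deviation bound for each coordinate.

After a union bound, all whitened errors are at most $\mathrm{poly}(d,p)\sqrt{x/n}$ with probability $1-e^{-x}$. In the stated range of $x$ this gives the bound on $\hat\Sigma$. Inverting $\hat\Sigma$ and changing the whitening then cost only constant factors. Each true entry is feasible in step 3, so its difference from the fit is at most $\mathrm{poly}(d,p)\sqrt{x/n}$ on the design. This difference lies in $\mathcal E_{2d}$, and Lemma 10 bounds its norm. ∎

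*Proof of Theorem 1.* Take $x=\log(2/\delta)$ and $n=\lceil C_3^2x/\epsilon^2\rceil$. The coupling, the first two stages and the last stage fail with probabilities at most $\delta/4$, $\delta/4$ and $\delta/2$. Stage III uses $\mathrm{poly}(d,p)\,n$ observations, so Lemma 2 gives the bound on $N$.

There are at most $\mathrm{poly}(d,p)\sqrt\Lambda\log^2(\Lambda/\delta)$ restarts, each lasting $w_0$. In Stages I and II, each is followed by an experiment of duration at most $Cd^2$. (The tracking gaps sum to at most $\Lambda/b_*\le1$.) The experiments of Stage III last $\mathrm{poly}(d,p)\,nw$ in total. This gives the bound on $T$. ∎

### A.6 Proof of Theorem 3

**The hard systems.** Put
$$m=\lfloor d/2\rfloor,\qquad n=\lfloor\Lambda-\log_2(4d\Lambda^2)\rfloor,\qquad L_s=2^{s+1}\Lambda^2,\qquad H=2^{2L_n}.$$
Then $N<m(n+1)$. Identify $\mathbb R^{2m}$ with $\mathbb C^m$. Let $A$ multiply coordinate $k$ by $H^{k-1}(-1+\mathrm i\theta_k)$, where the $\theta_k$ are independent and uniform on $\{0,\dots,2^{L_n}-1\}$. If $d$ is odd, add the block $-1$. We have $\|A\|\le H^m\le\kappa$, because $2mL_n\le2^{\Lambda-1}\le\log_2\kappa$.

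The covariance $\Sigma$ does not depend on $\theta$ and commutes with $A$. If two values of $\theta_k$ differ by $x\ge1$, their flows at time $H^{1-k}/x$ differ by at least $e^{-1}|e^{\mathrm i}-1|>1/3$. An estimate with $\mathcal L\le1/6$ therefore determines $\theta$.

Consider a gap of length $h$ between observations, counting time zero as the start of the first gap. Write $\tau=H^{k-1}h$ and $g=1-e^{-2\tau}$. The $k$th whitened coordinate moves from $z$ to a planar Gaussian with covariance $gI$ and mean $\mathsf m(\theta_k)$. The energy constraint and Cauchy–Schwarz give
$$|\mathsf m(\theta)-e^{(-1+\mathrm i\theta)\tau}z|\le\sqrt g,\qquad|\mathsf m(\theta)-\mathsf m(\theta')|\le|\theta-\theta'|\,\tau\,(|z|+1).$$
The coordinates move independently given the past. Each gap increases $|z|$ by at most one plus the modulus of a standard planar Gaussian. As $N\le m\Lambda$, all observed coordinates satisfy $|z|\le\Lambda^2$ with probability $1-o(1)$. Call this event $E$.

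**Every schedule misses a scale.** Define the depth of gap $j$ for coordinate $k$ by
$$\ell_j^k=\max\{0,-\tfrac12\log_2(H^{k-1}h_j)\}.$$
We have $0<\ell_j^k\le L_n$ exactly when $h_j\in[H^{-k},H^{1-k})$. These intervals are disjoint, so some $k$ has at most $n$ such gaps.

For that $k$, let $c_s$ count the depths in $(0,L_s]$, and let $s\le n$ be the first index with $c_s\le s$. Then $c_i\ge i+1$ for $i<s$, and $c_s=s$. So these $s$ depths, in increasing order, are bounded by $L_0,\dots,L_{s-1}$. Hence every run belongs to one of the events
$$E_{k,s}=\Big\{\sum_{j:\ \ell_j^k\le L_s}\ell_j^k\le L_s-L_0\Big\},\qquad k\le m,\quad 0\le s\le n.$$

**A missed scale prevents recovery.** Fix $(k,s)$, and partition the range of $\theta_k$ into intervals of $M_s=2^{L_s-L_0/2}$ integers. Condition on the learner's randomness, the other coordinates of $\theta$, and the interval containing $\theta_k$. Let $\theta^0$ be the first point of that interval, and let $\mathbb P_\theta$ be the law of the observations when $\theta_k=\theta$.

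Define $\mathbb P'_\theta$ by using $\theta^0$ in place of $\theta$ on every gap with $\ell_j^k>L_s$ that starts from $|z|\le\Lambda^2$. On such a gap $\tau<2^{-2L_s}$ and $g\ge\tau$. The Kullback–Leibler divergence of the two transitions is thus at most
$$M_s^2\,\tau\,(\Lambda^2+1)^2\le2^{-L_0}(\Lambda^2+1)^2 .$$
By the chain rule and Pinsker's inequality, $\mathbb P_\theta$ and $\mathbb P'_\theta$ are within total variation $\sqrt N(\Lambda^2+1)2^{-\Lambda^2}$.

Now take a gap with $\ell_j^k\le L_s$ that starts from $|z|\le\Lambda^2$. All possible means lie within $\sqrt g$ of one circle $\Gamma$ of radius at most $\Lambda^2$. All transition densities are therefore bounded by
$$z'\mapsto\frac1{2\pi g}\exp\Big(-\frac{(\mathrm{dist}(z',\Gamma)-\sqrt g)_+^2}{2g}\Big).$$
This envelope has integral at most $C(1+\Lambda^2/\sqrt g)\le C\Lambda^22^{\ell_j^k}$.

As in universal coding [19], normalize the envelope to a transition density. Use it on these gaps, and use $\theta^0$ on all others. This defines a law $\mathbb Q$ that does not depend on $\theta$ within the interval. On $E\cap E_{k,s}$,
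$$\frac{d\mathbb P'_\theta}{d\mathbb Q}\le(C\Lambda^2)^N2^{L_s-L_0}.$$
Let $\hat\theta_k$ be the value decoded from the learner's output. The events $\{\hat\theta_k=\theta\}$ are disjoint, so
$$\frac1{M_s}\sum_\theta\mathbb P'_\theta\big(\hat\theta_k=\theta,\ E\cap E_{k,s}\big)\le(C\Lambda^2)^N2^{-L_0/2}=2^{-\Lambda^2+O(d\Lambda\log\Lambda)}.$$
Add the total variation error, sum over the $m(n+1)$ pairs $(k,s)$, and add $\mathbb P(E^c)$. The average success probability is $o(1)$, so the same bound holds for some $\theta$. ∎

**Proof of Remark 1.** Each part compares two systems and applies Pinsker's inequality.

(a) Consider the planar drifts $-1+\mathrm i\omega$ and a grid of step $h$. If $h\ge4\pi/\kappa$, some multiple of $2\pi/h$ in $[1,\kappa-1]$ gives the same observation law as $\omega=0$. Otherwise $T\le4\pi N/\kappa$, and the divergence between $\omega=0$ and $\omega=1$ is $O(T)$.

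(b) The flows of the drifts $\beta(-1\pm\mathrm i)$ differ by more than $1/3$. A predetermined gap $h$ contributes divergence at most $C\min\{\beta h,e^{-2\beta h}\}$. The sum of this bound over powers of two $\beta\in[1,\kappa/2]$ is $O(1)$. So for some $\beta$ the total divergence is $O(N/\log\kappa)$.

(c) The flows of the scalar drifts $-\beta$ and $-\beta(1+\epsilon)$ differ by order $\epsilon$. With $z$ and $g$ defined for the first system, a gap contributes divergence $O(\epsilon^2(1+gz^2))$. The conditional expected change of $z^2$ over the gap is $g(1-z^2)$, so telescoping gives $\mathbb E\sum gz^2\le N$. The total divergence is $O(N\epsilon^2)$. For the last claim, take $\beta=\kappa-1$ and $\epsilon=1/\beta$. ∎

## B Regret Analysis

In B.1 and B.2, $C$ denotes a quantity bounded by $\mathrm{poly}(d,p,M)$.

### B.1 The Estimation Error of $K$

Put $\varphi_t=Q^{1/2}\Phi_t$ and $\gamma_t=Q^{1/2}G_t$, and let $\mathcal G$ be causal convolution with $\gamma$ on $L^2(0,\infty)$. By (1) and $\|\Phi\|_2^2\le\operatorname{tr}\Sigma$, the norms $\|\varphi\|_2$, $\|G\|_1$, $\|G\|_2$ and $\|\mathcal G\|$ are at most $C$.

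The noiseless LQR problem from $x$ minimizes $\|\varphi x+\mathcal Gu\|_2^2+\|u\|_2^2$. Its value is $x^\top Px$, so $\|P\|\le C$. Its minimizer is
$$u=-\mathcal G^*(I+\mathcal G\mathcal G^*)^{-1}\varphi x .$$
This function is continuous and equals $Ke^{t(A+BK)}x$. Evaluating at zero gives
$$Kx=-\int_0^\infty\gamma_t^\top\big[(I+\mathcal G\mathcal G^*)^{-1}\varphi x\big]_t\,dt.\tag{8}$$
The inverse has norm at most one. Replacing $x$ by $\Phi_sx$ shows that $\sup_s\|K\Phi_s\|\le C$. Also, $e^{t(A+BK)}x=\Phi_tx+(G*u)_t$ has $L^2$ norm at most $C|x|$. So the optimally controlled stochastic state satisfies $\mathbb E|X_T^*|^2\le C$.

Define $\hat K$ by (8), with $(\hat\Phi,\hat G)$ in place of $(\Phi,G)$. Suppose that $\Omega$ contains the spectrum, that $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, and that $\mathcal L\le1$. Applying (7) to the errors of the fitted entries gives
$$\|(\hat\Phi-\Phi)\Sigma^{1/2}\|_2+\|\hat G-G\|_1+\|\hat G-G\|_2\le C\mathcal L .$$
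The resolvent identity in (8) then yields $\|(\hat K-K)\Sigma^{1/2}\|\le C\mathcal L$. Since $F_t$ is a contraction,
$$\sup_t\|(\hat K\hat\Phi_t-K\Phi_t)\Sigma^{1/2}\|\le C\mathcal L.\tag{9}$$

### B.2 Proof of the Upper Bound in Theorem 4

Zero input has cost at most $CT$. This settles the cases $T\le C_0$ and $N\le C_0T$, so assume neither holds.

Let $e_t=U_t-KX_t$. Itô's formula and the Riccati equation give
$$d(X_t^\top PX_t)+(X_t^\top QX_t+|U_t|^2)\,dt=(|e_t|^2+\operatorname{tr}P)\,dt+2X_t^\top P\,dW_t.\tag{10}$$
Applying this to both policies shows that $R_T\le\mathbb E\int_0^T|e_t|^2dt+C$.

Let $\xi^0$ be the whitened trajectory from zero with the same noise and no input. By (1), $\int(1+t)^2\|\bar G_t\|^2dt\le C$. Cauchy–Schwarz therefore gives
$$|\xi_t|^2\le2|\xi_t^0|^2+C\int_0^t\frac{|U_s|^2}{(1+t-s)^2}\,ds.\tag{11}$$

**Cost during exploration.** Since $T\ge\Lambda^2$, the duration, observation count and input energy of Algorithm 1 are all at most $C\sqrt T$. Pad it with zero input to a deterministic duration $T_0\le C\sqrt T$. For large $C_0$ we have $T_0\le T$, and the two phases together use at most $N$ observations. By (11), $\mathbb E\int_0^{T_0}|e_t|^2dt\le C\sqrt T$.

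Let $\mathcal A$ be the event that the conditions for (9) hold, that $\mathcal L\le c_0$, and that $|\xi^0_{T_0}|^2\le T$. Here $c_0=1/\mathrm{poly}(d,p,M)$ is sufficiently small. Lemmas 2 and 11, the coupling and a Gaussian tail bound give
$$\mathbb P(\mathcal A^c)\le CT^{-4},\qquad\mathbb E[\mathcal L^2\mathbf 1_{\mathcal A}]\le C/\sqrt T .$$
The second bound follows by integrating the tail in Lemma 11.

**Cost during exploitation.** Let $\mathbb E_0$ condition on the full history up to $T_0$, and work on $\mathcal A$. First omit the energy cap. The closed loop is then linear and Gaussian, with finite moments. We have
$$e_t=(\hat K\hat\Phi_{t-\underline t}-K\Phi_{t-\underline t})X_{\underline t}-\int_{\underline t}^tK\Phi_{t-s}\,(BU_s\,ds+dW_s).$$
Write $\|\cdot\|$ for the $L^2(T_0,T)$ norm. By (1), (9), (11) and $h\le1$,
$$\mathbb E_0\|e\|^2\le C(\mathcal L^2+h)\big(T+\mathbb E_0\|U\|^2\big).$$
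On $\mathcal A$ we have $|X_{T_0}|^2\le CT$, so (10) gives $\mathbb E_0\|U\|^2\le CT+\mathbb E_0\|e\|^2$. For small $c_0$ and large $C_0$, the factor $C(\mathcal L^2+h)$ is at most $1/2$. Combining the two inequalities,
$$\mathbb E_0\|e\|^2\le C(\mathcal L^2+h)T,\qquad\mathbb E_0\|U\|^2\le CT .$$

Conditionally, $U$ is a Gaussian element of $L^2$, so $\mathbb E_0\|U\|^8\le CT^4$. The cap is therefore reached with conditional probability at most $CT^{-4}$. If it is not reached, the capped and uncapped policies agree.

For the capped policy, (11) gives $\mathbb E\|e\|^4\le CT^4$ whatever the estimates are. By Cauchy–Schwarz, the event $\mathcal A^c$ and the event of reaching the cap contribute at most $C$ to $\mathbb E\|e\|^2$. Altogether,
$$R_T\le C(\sqrt T+hT)\le C(\sqrt T+T^2/N).$$
Since $N\ge T$, this is also at most $CT$. ∎

### B.3 Proof of the Lower Bound in Theorem 4

Constants are again universal. Let $B=b\in[-1,1]$, and let $P_t$ solve
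$$-\dot P_t=1-2P_t-b^2P_t^2,\qquad P_T=0 .$$
Then $P_t\le1/2$ and $0\le P-P_t\le e^{-2(T-t)}$, and $P_t\ge1/4$ for $t\le T-1$. Completing the square gives
$$J_T=\int_0^TP_t\,dt+\mathcal R_b,\qquad\mathcal R_b=\mathbb E\int_0^T(U_t+bP_tX_t)^2dt .$$
As $J_T^*\le TP$, we obtain $R_T\ge\mathcal R_b-1$.

**The cost of sampling.** Take $b=1$. Given the learner's information at time $t$, the input $U_t$ is fixed and $X_t$ has variance $(1-e^{-2a})/2$. Here $a$ is the time since the last observation, or since zero if there has been none. At most $N+1$ gaps cover $[0,T-1]$, and $h\mapsto\int_0^h\min\{a,1\}\,da$ is convex. Jensen's inequality gives
$$\mathcal R_1\ge c\min\{T,T^2/N\}.$$

**The cost of learning.** We adapt the unknown-sign construction of [14]. Let $b=c_1T^{-1/4}$. If either $\mathcal R_b$ or $\mathcal R_{-b}$ exceeds $b^2T$, it is at least $c\sqrt T$. Suppose neither does.

Let $X^0$ be the trajectory with zero input. In $L^2(0,T)$ we have $\|X-X^0\|\le b\|U\|$. The definition of $\mathcal R_{\pm b}$ then gives $\mathbb E\|U\|^2\le Cb^2T$ under either sign. By Girsanov's theorem, the divergence between the two path laws is
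$$2b^2\,\mathbb E\|U\|^2\le Cc_1^4 .$$
For small $c_1$ their total variation distance is at most $0.1$.

We also have $\mathbb E\|X-X^0\|^2\le C$, and $T^{-1}\int_0^{T-1}(X^0_t)^2dt\to1/2$ in probability. So for large $T$, we have $\int_0^{T-1}X_t^2dt\ge T/4$ with probability at least $0.9$. On this event the quantities $D_\pm=\int_0^T(U_t\pm bP_tX_t)^2dt$ satisfy $D_++D_-\ge b^2T/32$. Therefore
$$\mathbb P_b\big(D_+\ge b^2T/64\big)+\mathbb P_{-b}\big(D_-\ge b^2T/64\big)\ge0.8,$$
and again $\max\{\mathcal R_b,\mathcal R_{-b}\}\ge c\sqrt T$.

Taking the worst of $B\in\{1,b,-b\}$, and absorbing the additive constant for large $T$, completes the proof. ∎
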